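# A Short Convergence Proof for Distributed SGD with Event-Triggered Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the Distributed Event-Triggered Stochastic Gradient Descent (DETSGRAD) algorithm of George and Gurram drives the network gradient to zero in mean square on non-convex problems. The proof follows a single residual: the squared gradient norm at the network average plus a multiple of the unsquared consensus error. A telescoping sum shows that this residual is summable against the step-sizes, and squaring its one-step growth bound shows that it tends to zero. No consensus rate, oscillation argument or martingale convergence theorem is needed. The same argument removes the Lipschitz Hessian assumption, admits more step-sizes and gives almost sure convergence.

## I. Introduction

Training data are often spread over many devices, and bandwidth or privacy may rule out collecting them in one place. Peer-to-peer learning avoids both the transfer and the need for a server. Each agent takes stochastic gradient steps on its own data and mixes its model with those of its neighbors. Exchanging models at every step is still expensive. George and Gurram [1] therefore introduced DETSGRAD, in which an agent broadcasts only after its model has moved far enough from the last one it sent.

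Their main result [1, Theorem 6] states that, for smooth non-convex objectives, the sum of the agents' gradients tends to zero in mean square. This concerns the current iterate, so it does not follow from the usual bounds on a time average alone. Here we prove it from first principles in two short steps.

## II. Related work

### A. Event-Triggered SGD

The proof in [1] extends the analysis of the untriggered algorithm in [2]. It has four stages:

1. A consensus rate is derived from a quoted lemma on scalar recursions.
2. This rate is used in a descent estimate for a penalized objective whose penalty weight tends to infinity.
3. Summability of the squared increments and of the weighted squared average gradients is deduced.
4. A second Taylor estimate is applied to the squared gradient norm, as in Bottou, Curtis and Nocedal [3]. This stage needs Lipschitz Hessians.

Stages 2 and 4 each invoke the Robbins–Siegmund lemma. Later event-triggered methods include SPARQ-SGD [4] and event-triggered gossip [5], whose non-convex guarantees concern time averages.

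### B. Decentralized SGD

Applying the descent inequality at the network average is standard; see Lian et al. [6]. Summing the consensus error against the step-sizes is familiar from convex problems [7], as is the two-step-size condition $\sum_k\alpha_k^2/\beta_k<\infty$ [8]. Lyapunov functions with time-varying weights on the squared consensus error appear, for example, in [9]. For the untriggered recursion, Swenson et al. [10] prove almost sure convergence by the ODE method. They allow a wider range of step-size exponents than we do, but assume a coercivity condition and a condition on the critical values.

### C. Last-Iterate Convergence

Bertsekas and Tsitsiklis [11] proved that the gradients of centralized SGD vanish almost surely. Orabona [12] simplified the argument, and Li and Milzarek [13] gave a general version that also yields convergence in expectation without a Hessian assumption. These proofs rule out repeated oscillations of the gradient norm by contradiction, and their almost sure statements use martingale convergence. A related lemma on deterministic sequences is due to Alber, Iusem and Solodov [14]. We instead raise the residual to a higher power. This is a discrete, stochastic and one-sided form of a device known for Barbălat's lemma in continuous time; see Tao [15] and [16, proof of Lemma 6].

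### D. Contribution

The shortest earlier route we know to [1, Theorem 6] must be assembled from the works above. One proves a consensus estimate, inserts it into the descent inequality at the average, and finishes with an oscillation lemma. Compared with that route and with [1], this paper does three things.

(i) It removes the separate consensus analysis. One residual measures both disagreement and non-stationarity, and consensus becomes part of the conclusion.

(ii) It replaces the oscillation argument by squaring one inequality. This gives mean-square and almost sure convergence together.

(iii) It drops two of the eight assumptions of [1] and weakens a third.

No result from the cited papers is used in the proofs.

### Notation

The Euclidean norm is $\|\cdot\|$. Bold upright vectors lie in $\mathbb R^{nd}$ and stack one block per agent. We write $\mathcal L$ for the Kronecker product of the graph Laplacian with $I_d$. The matrices $J=\frac1n\mathbf 1_n\mathbf 1_n^\top\otimes I_d$ and $M=I-J$ are orthogonal projections. They split $\mathbf w$ into its average $\bar{\mathbf w}=J\mathbf w$ and its consensus error $\tilde{\mathbf w}=M\mathbf w$.

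## III. Distributed machine learning

A network of $n\ge2$ agents seeks to minimize $\sum_{i=1}^n f_i$, where $f_i:\mathbb R^d\to\mathbb R$ is the empirical risk of agent $i$. For $\mathbf w=(w_1,\dots,w_n)$, define

$$
F(\mathbf w)=\sum_{i=1}^n f_i(w_i),\qquad \mathbf h(\mathbf w)=J\nabla F(\mathbf w).
$$

The average gradient $\mathbf h$ is denoted by $\overline{\nabla F}$ in [1]. It satisfies

$$
\|\mathbf h(\mathbf w)\|^2=\frac1n\Big\|\sum_{i=1}^n\nabla f_i(w_i)\Big\|^2. \tag{1}
$$

## IV. Distributed event-triggered SGD

The algorithm of [1] starts from an arbitrary $\mathbf w_0$, either fixed or random with finite second moment. Every agent broadcasts its initial model. At time $k\ge1$, agent $i$ broadcasts $w_i(k)$ if its $1$-norm distance from the previous broadcast is at least $\upsilon_0\alpha_k$, where $\upsilon_0>0$ is a constant. Let $\hat{\mathbf w}_k$ stack the latest broadcasts after this test, and let $\mathbf g_k$ stack the stochastic gradients. The update is

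$$
\mathbf w_{k+1}=\mathbf w_k-\beta_k\mathcal L\hat{\mathbf w}_k-\alpha_k\mathbf g_k. \tag{2}
$$

By construction, $\mathbf e_k=\mathbf w_k-\hat{\mathbf w}_k$ satisfies $\|\mathbf e_k\|\le n\upsilon_0\alpha_k$. With $\gamma_k=\alpha_k/\beta_k$, the update becomes

$$
\mathbf w_{k+1}=(I-\beta_k\mathcal L)\mathbf w_k-\alpha_k\mathbf p_k,\qquad \mathbf p_k=\mathbf g_k-\gamma_k^{-1}\mathcal L\mathbf e_k. \tag{3}
$$

**Assumption 1.** Each $f_i$ is Lipschitz and has an $L$-Lipschitz gradient, where $L>0$.

Then $\nabla F$ and $\mathbf h$ are bounded and $L$-Lipschitz. Integrating $\nabla F$ along a segment gives

$$
F(\mathbf w+\mathbf v)\le F(\mathbf w)+\nabla F(\mathbf w)^\top\mathbf v+\tfrac L2\|\mathbf v\|^2. \tag{4}
$$

**Assumption 2.** $\inf F>-\infty$.

**Assumption 3.** The step-sizes are $\alpha_k=a(k+1)^{-\delta_2}$ and $\beta_k=b(k+1)^{-\delta_1}$, where $a,b,\delta_1>0$, $\delta_2\le1$ and $2\delta_2-\delta_1>1$.

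Since $\delta_2-\delta_1>1-\delta_2\ge0$, these step-sizes satisfy

$$
\beta_k\to0,\qquad \gamma_{k+1}\le\gamma_k,\qquad \sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k\gamma_k<\infty. \tag{5}
$$

In particular, $\alpha_k^2=\beta_k\alpha_k\gamma_k$ is summable.

**Assumption 4.** The communication graph is undirected and connected.

Thus $\mathcal L$ is symmetric, $J\mathcal L=\mathcal LJ=0$, and the eigenvalues of $\mathcal L$ on the range of $M$ lie in an interval $[\lambda,\sigma]$ with $\lambda>0$. Let $\mathbb E_k$ denote expectation conditional on $\mathbf w_0,\dots,\mathbf w_k$.

**Assumption 5.** There are constants $\mu_1,\mu_2\ge0$ such that, almost surely,

$$
\mathbb E_k[\mathbf g_k]=\nabla F(\mathbf w_k),\qquad \mathbb E_k\|\mathbf g_k\|^2\le\mu_1+\mu_2\|\nabla F(\mathbf w_k)\|^2.
$$

The hypotheses of [1] imply all five assumptions. Our Assumptions 1, 2, 4 and 5 restate its Assumptions 1, 2, 4, 6 and 7. Its step-size conditions $0<3\delta_1<\delta_2\le1$ and $\delta_2+\delta_1/2>1$ give $2\delta_2-\delta_1>\delta_2+2\delta_1>1$. We do not use its Assumption 5 (an upper bound on $b$) or its Assumption 8 (Lipschitz Hessians).

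**Lemma 1.** *Under Assumptions 1–5 there are constants $G>0$ and $k_0$ such that, for all $k$,*

$$
\sup\|\mathbf h\|\le G,\qquad \mathbb E_k\|\mathbf p_k\|^2\le G^2,\qquad \mathbb E_k[J\mathbf p_k]=\mathbf h(\mathbf w_k), \tag{6}
$$

*and, for $k\ge k_0$,*

$$
\bar{\mathbf w}_{k+1}=\bar{\mathbf w}_k-\alpha_kJ\mathbf p_k,\qquad
\|\tilde{\mathbf w}_{k+1}\|\le(1-\lambda\beta_k)\|\tilde{\mathbf w}_k\|+\alpha_k\|\mathbf p_k\|. \tag{7}
$$

*Proof.* We have $J\mathbf p_k=J\mathbf g_k$ and $\|\mathbf p_k-\mathbf g_k\|\le\sigma n\upsilon_0\beta_k$. Since $\nabla F$ and $\beta_k$ are bounded, Assumption 5 gives (6). Choose $k_0$ so that $\sigma\beta_k\le1$ for $k\ge k_0$. Then $I-\beta_k\mathcal L$ has norm at most $1-\lambda\beta_k$ on the range of $M$. Applying $J$ and $M$ to (3) gives (7). ∎

By (3) and (6), every $\mathbf w_k$ has a finite second moment. All the fixed-time expectations below are therefore finite.

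## V. Convergence analysis

Define the residual

$$
S_k=\|\mathbf h(\bar{\mathbf w}_k)\|^2+2GL\,\|\tilde{\mathbf w}_k\|. \tag{8}
$$

Because $\mathbf h$ is $L$-Lipschitz and bounded by $G$, the function $\|\mathbf h\|^2$ is $2GL$-Lipschitz. Hence

$$
\|\mathbf h(\mathbf w_k)\|^2\le S_k. \tag{9}
$$

It therefore suffices to show that $S_k$ vanishes. Theorem 1 shows that $\alpha_kS_k$ is summable, and Theorem 2 records the resulting rate. Theorem 3, the main result, is deduced from Theorem 1. The proofs are in the supplementary material.

**Theorem 1.** *Under Assumptions 1–5, the iterates of (2) satisfy*

$$
\sum_{k=0}^\infty\alpha_k\,\mathbb E\|\mathbf h(\mathbf w_k)\|^2\le\sum_{k=0}^\infty\alpha_k\,\mathbb E[S_k]<\infty.
$$

This contains [1, Theorem 4]. The Lyapunov function in [1] weights the disagreement by the increasing sequence $1/\gamma_k$, and a consensus rate is needed to offset that growth. Ours uses the decreasing weight $\gamma_k$, whose variation has the favorable sign and can be discarded.

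**Theorem 2.** *Let Assumptions 1–5 hold. Draw $\tau\in\{0,\dots,K\}$ independently of the iterates, with $\mathbb P(\tau=k)$ proportional to $\alpha_k$. Then*

$$
\mathbb E\Big\|\sum_{i=1}^n\nabla f_i(w_i(\tau))\Big\|^2=
\begin{cases}O\big(1/\log(K+1)\big),&\delta_2=1,\\[2pt] O\big((K+1)^{-(1-\delta_2)}\big),&\tfrac12<\delta_2<1.\end{cases}
$$

This is the rate of [1, Theorem 5]. The step-size conditions there force $\delta_2>6/7$, whereas Assumption 3 admits every $\delta_2\in(1/2,1]$ when $\delta_1$ is small enough.

**Theorem 3 (Main theorem).** *Under Assumptions 1–5, $S_k\to0$ almost surely and $\mathbb E[S_k^2]\to0$. Consequently*

$$
\lim_{k\to\infty}\mathbb E\|\mathbf h(\mathbf w_k)\|^2=0,\qquad
\lim_{k\to\infty}\mathbb E\Big\|\sum_{i=1}^n\nabla f_i(w_i(k))\Big\|^2=0,\qquad
\lim_{k\to\infty}\mathbb E\|\tilde{\mathbf w}_k\|^2=0,
$$

*and all three norms also tend to zero almost surely.*

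The first two limits are exactly the conclusion of [1, Theorem 6]. The consensus error enters (8) to the first power, so squaring $S_k$ requires only second moments of the noise.

The intermediate results [1, Theorems 1–3] play no part in our argument. For completeness, we recover them too.

**Proposition 1.** *Under Assumptions 1–5,*

$$
\mathbb E\|\tilde{\mathbf w}_k\|^2=O(\gamma_k^2),\qquad \mathbb E\|\mathbf w_{k+1}-\mathbf w_k\|^2=O(\alpha_k^2),
$$

*so the latter sequence is summable. Suppose also that $2\delta_1\le\delta_2$ and $\delta_1+\delta_2>1$, as holds in [1]. Then $\mathbb E\|\tilde{\mathbf w}_k\|^2=O((k+1)^{-\delta_2})$ and*

$$
\sum_{k=0}^\infty\alpha_k\,\mathbb E\big\|\nabla F(\mathbf w_k)+\gamma_k^{-1}\mathcal L\mathbf w_k\big\|^2<\infty. \tag{10}
$$

## VI. Application to distributed supervised learning

The proofs of Theorems 1 and 3 use the step-sizes only through (5). For objectives and gradients satisfying our assumptions, they therefore cover the schedule of the experiments in [1], namely $\alpha_k=0.1(\varepsilon k+1)^{-1}$ and $\beta_k=0.2525(\varepsilon k+1)^{-1/10}$ with $\varepsilon=10^{-5}$.

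The trigger is used only to keep $\gamma_k^{-1}\mathbf e_k$ bounded. Theorems 1–3 thus remain valid with the threshold $\upsilon_0\gamma_k$, whose ratio to the original threshold is $1/\beta_k\to\infty$.

## VII. Conclusion

Mean-square convergence of DETSGRAD follows from two properties of one residual. It is summable against the step-sizes, and it can rise only by an amount of the order of the step-size in one iteration. Both properties come directly from the update rule, and together they also give consensus and almost sure convergence. As in [1], the conclusion concerns gradients: it does not assert that the iterates have a limit or that they avoid saddle points.

---

# Supplementary Material

Sections S1 and S3, together with Lemma 1, form the whole proof of the main theorem.

## S1. Proof of Theorem 1

Let $k\ge k_0$. Apply (4) to the first relation in (7), and use (6) and $J=J^\top J$:

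$$
\mathbb E_k[F(\bar{\mathbf w}_{k+1})]\le F(\bar{\mathbf w}_k)-\alpha_k\,\mathbf h(\bar{\mathbf w}_k)^\top\mathbf h(\mathbf w_k)+\tfrac12LG^2\alpha_k^2.
$$

Since $\|\mathbf h(\mathbf w_k)-\mathbf h(\bar{\mathbf w}_k)\|\le L\|\tilde{\mathbf w}_k\|$, the inner product satisfies

$$
\mathbf h(\bar{\mathbf w}_k)^\top\mathbf h(\mathbf w_k)\ge\|\mathbf h(\bar{\mathbf w}_k)\|^2-GL\|\tilde{\mathbf w}_k\|=S_k-3GL\|\tilde{\mathbf w}_k\|.
$$

Multiply the second relation in (7) by $\gamma_k$, and use $\gamma_{k+1}\le\gamma_k$, $\gamma_k\beta_k=\alpha_k$ and $\mathbb E_k\|\mathbf p_k\|\le G$:

$$
\gamma_{k+1}\mathbb E_k\|\tilde{\mathbf w}_{k+1}\|\le\gamma_k\|\tilde{\mathbf w}_k\|-\lambda\alpha_k\|\tilde{\mathbf w}_k\|+G\alpha_k\gamma_k.
$$

Now set $U_k=F(\bar{\mathbf w}_k)+\frac{3GL}{\lambda}\gamma_k\|\tilde{\mathbf w}_k\|$. The terms in $\alpha_k\|\tilde{\mathbf w}_k\|$ cancel, leaving

$$
\alpha_k\mathbb E[S_k]\le\mathbb E[U_k]-\mathbb E[U_{k+1}]+\tfrac12LG^2\alpha_k^2+\tfrac{3LG^2}{\lambda}\alpha_k\gamma_k.
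$$

The last two terms are summable by (5), and $U_k\ge\inf F$. Summing over $k\ge k_0$ gives $\sum_k\alpha_k\mathbb E[S_k]<\infty$. The other inequality in the theorem follows from (9). ∎

## S2. Proof of Theorem 2

By (1), the expectation equals

$$
n\,\frac{\sum_{k=0}^K\alpha_k\mathbb E\|\mathbf h(\mathbf w_k)\|^2}{\sum_{k=0}^K\alpha_k}.
$$

Theorem 1 bounds the numerator. The denominator is at least $a(K+1)^{1-\delta_2}$, and at least $a\log(K+1)$ when $\delta_2=1$. ∎

## S3. Proof of Theorem 3

Put $c=4GL$ and let $k\ge k_0$. By (7) and the $2GL$-Lipschitz continuity of $\|\mathbf h\|^2$, each of the two terms of $S_k$ rises by at most $2GL\alpha_k\|\mathbf p_k\|$ in one step. Thus $0\le S_{k+1}\le S_k+c\alpha_k\|\mathbf p_k\|$. Squaring gives

$$
S_{k+1}^2\le S_k^2+R_k,\qquad R_k=2c\,\alpha_kS_k\|\mathbf p_k\|+c^2\alpha_k^2\|\mathbf p_k\|^2,
$$

and therefore

$$
\sup_{m\ge k}S_m^2\le S_k^2+\sum_{j\ge k}R_j. \tag{11}
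$$

Since $S_k$ is a function of $\mathbf w_k$, (6) gives

$$
\mathbb E[R_k]\le2cG\,\alpha_k\mathbb E[S_k]+c^2G^2\alpha_k^2.
$$

By Theorem 1, the non-negative series $\sum_kR_k$ and $\sum_k\alpha_kS_k$ both have finite expectation, so both converge almost surely. On that event $\liminf_kS_k=0$, because $\sum_k\alpha_k=\infty$. The right side of (11) then takes arbitrarily small values as $k$ grows, so $S_m\to0$ almost surely.

At $k=k_0$, the right side of (11) is an integrable bound for every $S_m^2$ with $m\ge k_0$. Dominated convergence gives $\mathbb E[S_m^2]\to0$, and hence also $\mathbb E[S_m]\to0$. The remaining assertions follow from (1), (9) and $\|\tilde{\mathbf w}_k\|\le S_k/(2GL)$. ∎

## S4. Proof of Proposition 1

We use an elementary case of Chung's lemma [17]. Let $t_k$ be either $\gamma_k$ or $\beta_k$. If $z_k\ge0$ and $C$ is a constant, then

$$
z_{k+1}\le(1-\lambda\beta_k)z_k+C\beta_kt_k\ \text{ for all large }k\quad\Longrightarrow\quad z_k=O(t_k). \tag{12}
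$$

To see this, note that $0<\delta_1<1$. So for all $k$ from some $k_1$ on, the recursion holds and $2/(k+2)\le\lambda\beta_k\le1$. Take $A\ge\max\{2C/\lambda,\,z_{k_1}/t_{k_1}\}$. If $k\ge k_1$ and $z_k\le At_k$, then

$$
z_{k+1}\le At_k\big(1-\tfrac12\lambda\beta_k\big)\le At_k\,\frac{k+1}{k+2}\le At_{k+1},
$$

which proves (12) by induction.

Write $\|X\|_{\mathrm{ms}}=(\mathbb E\|X\|^2)^{1/2}$. Minkowski's inequality, (6) and (7) give

$$
\|\tilde{\mathbf w}_{k+1}\|_{\mathrm{ms}}\le(1-\lambda\beta_k)\|\tilde{\mathbf w}_k\|_{\mathrm{ms}}+G\beta_k\gamma_k\qquad(k\ge k_0).
$$

Hence $\|\tilde{\mathbf w}_k\|_{\mathrm{ms}}=O(\gamma_k)$ by (12). From (3),

$$
\|\mathbf w_{k+1}-\mathbf w_k\|_{\mathrm{ms}}\le\sigma\beta_k\|\tilde{\mathbf w}_k\|_{\mathrm{ms}}+G\alpha_k=O(\alpha_k).
$$

Now assume $2\delta_1\le\delta_2$ and $\delta_1+\delta_2>1$. The first condition gives $\gamma_k^2=O((k+1)^{-\delta_2})$, so only (10) remains. Let

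$$
\mathbf y_k=\nabla F(\mathbf w_k)+\gamma_k^{-1}\mathcal L\mathbf w_k,\qquad \boldsymbol\zeta_k=\mathbf g_k-\nabla F(\mathbf w_k).
$$

Both sequences are bounded in mean square. Substituting $\mathbf w_{k+1}-\mathbf w_k=-\alpha_k(\mathbf y_k+\boldsymbol\zeta_k)+\beta_k\mathcal L\mathbf e_k$ into $\mathbf y_{k+1}-\mathbf y_k$ gives

$$
\mathbf y_{k+1}=(I-\beta_k\mathcal L)\mathbf y_k-\beta_k\mathcal L\boldsymbol\zeta_k+\boldsymbol\rho_k, \tag{13}
$$

where

$$
\boldsymbol\rho_k=\big[\nabla F(\mathbf w_{k+1})-\nabla F(\mathbf w_k)\big]+\frac{\beta_k}{\gamma_k}\mathcal L^2\mathbf e_k+\Big(1-\frac{\gamma_{k+1}}{\gamma_k}\Big)\frac{\mathcal L\tilde{\mathbf w}_{k+1}}{\gamma_{k+1}}.
$$

In the norm $\|\cdot\|_{\mathrm{ms}}$, these three terms are $O(\alpha_k)$, $O(\beta_k^2)$ and $O(1/(k+1))$. All are $O(\beta_k^2)$, since $2\delta_1\le\delta_2\le1$.

Apply $M$ to (13) and take mean squares. The cross term between $\mathbf y_k$ and $\boldsymbol\zeta_k$ vanishes because $\mathbb E_k[\boldsymbol\zeta_k]=0$. The terms involving $\boldsymbol\rho_k$ are $O(\beta_k^2)$ by Cauchy–Schwarz. Thus, for $k\ge k_0$,

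$$
\mathbb E\|M\mathbf y_{k+1}\|^2\le(1-\lambda\beta_k)\,\mathbb E\|M\mathbf y_k\|^2+O(\beta_k^2),
$$

and (12) gives $\mathbb E\|M\mathbf y_k\|^2=O(\beta_k)$. Finally, $\|\mathbf y_k\|^2=\|\mathbf h(\mathbf w_k)\|^2+\|M\mathbf y_k\|^2$. Theorem 1 and $\sum_k\alpha_k\beta_k<\infty$ now yield (10). ∎
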